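# Forged Topic Boundaries: An Exact Identifiability Threshold for Text Segmentation under $m$-Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistical models of text segmentation offer two reasons why nearby sentences look alike: they share a topic, or they are dependent. We ask when the second can imitate the first perfectly. Can a stationary $m$-dependent sequence, which has no change points, consist of pure topic segments that all have length at least $\ell$? We prove that it can if and only if $m\ge 2\ell-2$ for odd $\ell$, and $m\ge2\ell-1$ for even $\ell$. The parity effect comes from the real factorizations of the trinomial $1-z+pz^{2\ell}$. If segment lengths are also capped at $b$, the least range has order $\ell b/(b-\ell)$. These thresholds decide whether frequent change points can be told apart from dependence. Below them, a test computed from the Gram matrix succeeds. At or above them no test does, although kernel change-point detection reports every forged boundary when topics are well separated.

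## 1 Introduction

An unsupervised segmenter has no labels to check its output against, so the meaning of its boundaries rests on a model. Jia and Diaz-Rodriguez (2026) model sentence embeddings as an $m$-dependent sequence that is stationary between change points. Their method, Embed-KCPD, estimates these points by kernel change-point detection (KCPD). Their localization guarantee requires segments much longer than $\sqrt{T\log T}$ in a document of $T$ sentences.

Their benchmarks lie in a different regime. Average segment lengths run from about 3 to 26 sentences, comparable to the memory of 10 to 30 sentences in their simulations. When topics and dependence act on the same scale, a question arises that precedes localization: **can a perfectly segmented document be a single stationary $m$-dependent block?**

Dependence can of course cause an occasional false alarm. We ask for much more. With probability one, the topic must keep changing, and it must never change twice within fewer than $\ell$ sentences. We call such a process a *forgery*. If one exists, the same data can be described by the model either with no change points or with a number proportional to $T$.

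**Contributions.** We provide (i) the **exact least dependence range** of a forgery, for every minimum segment length; (ii) the order of that range, with absolute constants, when segment lengths are also bounded above; (iii) a proof that these ranges are the **thresholds for testing** frequent changes against dependence; and (iv) a count of the boundaries that can be forged in a finite document, which passes from none to order $\sqrt T$ to order $T$ as $m$ grows.

## 2 Related Work

**Kernel change-point detection.** Penalized KCPD is due to Arlot et al. (2019), and Garreau and Arlot (2018) proved its consistency for independent data. Diaz-Rodriguez and Jia (2025) and Jia and Diaz-Rodriguez (2026) treat $m$-dependence. These consistency results concern segments whose length grows with $T$.

**Changes versus dependence.** Regime switching can resemble long memory (Diebold and Inoue, 2001). For arbitrary stationary ergodic data, the presence of a change cannot be tested (see Ryabko, 2019). Both phenomena use dependence of unbounded range, whereas here the range is finite and known.

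**Finitely dependent processes with hard constraints.** Shearer's (1985) measure gives a stationary $(n-1)$-dependent set of integers with gaps at least $n$; see Liggett et al. (1997) and Mathieu and Temmel (2012). The trinomial $1-z+pz^n$ encodes the recursion for its void probabilities. Taking $n=2\ell$ and widening each point to $\ell$ sites gives a forgery of range $3\ell-2$. Algebraic methods for binary 1-dependent processes with a forbidden word go back to Aaronson et al. (1989) and de Valk (1993).

The closest general result is due to Holroyd and Liggett (2016, Corollary 6). It shows that every non-lattice shift of finite type carries a stationary process of some finite, unspecified range. Chandgotia and Thorat (2026) study existence and density of such processes on subshifts and tiling spaces. We know of no earlier determination of the least range under segment-length constraints, or of the parity obstruction.

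## 3 Preliminaries and Problem

Let $Y_1,\dots,Y_T\in\mathbb R^d$ be sentence embeddings. Let $k$ be a positive definite kernel with separable RKHS $\mathcal H$ and feature map $\phi$. The cost of an interval $I$ is
$$\widehat C(I)=\min_{f\in\mathcal H}\sum_{t\in I}\|\phi(Y_t)-f\|^2 .$$
KCPD minimizes $L(\boldsymbol\tau')=\sum_I\widehat C(I)+\beta K'$ over segmentations $\boldsymbol\tau'$, where $I$ runs over the $K'+1$ segments.

A process $(Z_t)_{t\in\mathbb Z}$ is *$m$-dependent* if $(Z_s)_{s\le t}$ is independent of $(Z_s)_{s>t+m}$ for every $t$. Windows at mutual distance greater than $m$ are then jointly independent.

Topics are labeled $0,\dots,q-1$, with $q\ge2$ fixed. A label sequence $w$ has a *boundary* at $t$ if $w_t\ne w_{t+1}$. Its *segments* are its maximal constant stretches. For $2\le\ell<b\le\infty$, we call $w$ *$(\ell,b)$-segmented* if any two boundaries are at least $\ell$ apart and no segment is longer than $b$. The two end segments of a finite string may be shorter than $\ell$. We write $\mathcal S_T(K)$ for the set of $(\ell,b)$-segmented strings of length $T$ with at least $K$ boundaries.

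**Forgeries.** An *$(\ell,b)$-forgery of range $m$* is a stationary $m$-dependent label process $Z$ that is almost surely $(\ell,b)$-segmented and has positive boundary rate
$$\rho(Z):=\Pr(Z_0\ne Z_1).$$
The problem is to find the least possible range, which we denote by $m_\star(\ell,b)$.

Given topic distributions $P_0,\dots,P_{q-1}$, a forgery generates a document by drawing $Y_t\sim P_{Z_t}$, independently given $Z$. Conditionally on $Z$, this document has independent sentences and true change points. Unconditionally, it is one stationary $m$-dependent block.

## 4 Forged Boundaries Under $m$-Dependence

The value of $m_\star$ does not involve the embeddings. The following assumptions are used only for the statistical consequences.

**Assumption 4.1** (kernel). $k(y,y)\le M<\infty$ for all $y$.

**Assumption 4.2** (distinct topics). The mean embeddings $\mu_0,\dots,\mu_{q-1}$ of the topic distributions are affinely independent.

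**Assumption 4.3** (tight topics). There are two topics, $\Delta:=\|\mu_0-\mu_1\|>0$, and $\|\phi(Y)-\mu_i\|\le\sigma$ almost surely under $P_i$. Moreover $96\,b\sigma^2\le\Delta^2$, with the convention $\infty\cdot0=0$.

Assumption 4.1 covers the Gaussian and cosine kernels. For two topics, Assumption 4.2 says only that $\mu_0\ne\mu_1$. Assumption 4.3 describes an easy segmentation problem and is used only in Section 5.

### 4.1 Theoretical Results

The first step turns the problem into algebra. Write $f\succeq0$ if the power series $f$ has nonnegative coefficients. For $p>0$ and positive integers $\ell_0,\ell_1$ with sum $n$, a *positive factorization of type $(\ell_0,\ell_1)$* is an identity of real polynomials
$$Q(z):=1-z+pz^n=Q_0(z)\,Q_1(z),\qquad \deg Q_i=\ell_i,\quad Q_i(0)=1,\quad 1/Q_i\succeq0 .$$

**Lemma 4.4** (forgeries and factorizations).

(a) A positive factorization of type $(\ell_0,\ell_1)$ yields a stationary $(n-2)$-dependent binary process with boundary rate $2p$, in which every segment of topic $i$ has length at least $\ell_i$.

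(b) A binary $(\ell,\infty)$-forgery $Z$ of range $2\ell-2$ yields a positive factorization of type $(\ell,\ell)$ with $p=\rho(Z)/2$.

*Thus a forgery of range $2\ell-2$ exists exactly when the trinomial splits into two suitable halves.*

Deciding when this is possible gives the main result.

**Theorem 4.5** (exact threshold). For every $\ell\ge2$ and every $q\ge2$,
$$m_\star(\ell,\infty)=\begin{cases}2\ell-2,&\ell\text{ odd},\\ 2\ell-1,&\ell\text{ even}.\end{cases}$$
For every $\ell\ge2$ there is a forgery of range $2\ell-1$ whose mean segment length $1/\rho(Z)$ is less than $e(\ell+\frac12)$.

*Equivalently, the largest minimum segment length that $m$-dependence can imitate is $\lfloor m/2\rfloor+1$, reduced by one when $m\equiv2\pmod4$.*

Synthetic benchmarks such as that of Choi (2000) also bound segment lengths from above. A narrow band of lengths requires a longer range.

**Theorem 4.6** (bounded segments). For $2\le\ell<b<\infty$ and every $q\ge2$,
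$$\frac{\ell b}{2(b-\ell)}-2\ \le\ \ell\max\Bigl\{2,\Bigl\lceil\frac{\ell-1}{b-\ell}\Bigr\rceil\Bigr\}-2\ \le\ m_\star(\ell,b)\ \le\ \frac{88\,\ell b}{b-\ell}.$$

*Lengths in $[\ell,2\ell]$ need a range of order $\ell$, while lengths in $\{\ell,\ell+1\}$ need a range of order $\ell^2$.*

We next show that $m_\star$ is a statistical threshold. Fix $m,\ell,b$, the topic distributions and $\rho>0$, and consider two hypotheses.

- $H_0$: the embeddings come from some stationary $m$-dependent process.
- $H_1$: the embeddings are independent, with $Y_t\sim P_{w_t}$ for some $w\in\mathcal S_T(\rho T)$.

The *risk* of a test is the sum of its worst-case error probabilities under $H_0$ and $H_1$. For a window length $W$, put
$$\psi(y)=\frac{(1,\phi(y))}{\sqrt{1+M}},\qquad \Phi_t=\psi(Y_{t+1})\otimes\cdots\otimes\psi(Y_{t+W}),\qquad \Phi'_t=\Phi_{t+W+m},$$
and
$$\Gamma_T=\bigl\|\,\overline{\Phi\otimes\Phi'}-\overline{\Phi}\otimes\overline{\Phi'}\,\bigr\|,$$
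where bars denote averages over $0\le t\le T-2W-m$. Then $\Gamma_T^2$ is the independence criterion of Gretton et al. (2005), applied to two windows with $m$ sentences between them. It depends on the data only through the Gram matrix.

**Theorem 4.7** (testing). Let Assumptions 4.1 and 4.2 hold.

(a) If $m<m_\star(\ell,b)$, there is $W=W(m,\ell,b,q,\rho)$ such that rejecting $H_0$ when $\Gamma_T>T^{-1/4}$ has risk $O(T^{-1/2})$. If $m\le2\ell-3$, one can take $W=2$.

(b) If $m\ge m_\star(\ell,b)$, then for all sufficiently small $\rho$ every test has risk at least $1-o(1)$. When $b=\infty$ and $m\ge2\ell-1$, this holds for all $\rho\le1/(e(\ell+\frac12))$.

*The threshold depends neither on the kernel nor on the distance between topics, and the test does not need to know the topics.*

Below the threshold, a finite document can still contain some forged boundaries. Take $b=\infty$ and let
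$$\pi_T(K)=\sup_Z\Pr\bigl((Z_1,\dots,Z_T)\in\mathcal S_T(K)\bigr),$$
where the supremum is over all stationary $m$-dependent label processes.

**Theorem 4.8** (number of forged boundaries). Fix $m,\ell,q$ and let $T\to\infty$.

(a) If $m\le\ell-2$, then $\pi_T(1)\to0$.

(b) If $\ell-1\le m\le2\ell-3$, then $\pi_T(K_T)\to1$ when $K_T/\sqrt T\to0$, and $\pi_T(K_T)\to0$ when $K_T/\sqrt T\to\infty$.

(c) If $m<m_\star(\ell,\infty)$, then $\pi_T(\rho T)\to0$ for every $\rho>0$. Otherwise $\pi_T(\rho T)\to1$ for all sufficiently small $\rho>0$.

*Dependence can first forge a boundary near $m=\ell$, and can first forge a positive density of them near $m=2\ell$.*

**Remark.** At the one remaining value, $m=2\ell-2$ with $\ell$ even, Theorem 4.8 shows that $o(\sqrt T)$ boundaries can be forged and that linearly many cannot. We do not determine the order there.

## 5 Consequences for Embed-KCPD

Forged boundaries can be as clear as boundaries ever are.

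**Proposition 5.1** (recovery of forged boundaries). Let Assumption 4.3 hold. Let $Y_t\sim P_{w_t}$, where all segments of $w_1,\dots,w_T$ have lengths in $[\ell,b]$. If
$$2b\sigma^2<\beta<\ell\Delta^2/16,$$
then almost surely the segmentation of $w$ is the unique minimizer of $L$.

This applies to a forged document of any length once its two incomplete end segments are removed. KCPD then agrees exactly with the topic labels, and its output is constant over an interval of penalties. Hence neither a perfect segmentation score nor a plateau in the penalty curve certifies that an $m$-dependent model has a change point.

Choi's benchmark has groups with segment lengths 3–5, 6–8 and 9–11. Their minimum lengths can be forged exactly when $m\ge4$, $11$ and $16$, respectively. Respecting the upper limits as well requires $m$ to be at least $4$, $16$ and $34$.

**Scope of the model.** These are statements about identifiability, and we do not claim that real text is a forgery. The simulation of Jia and Diaz-Rodriguez is Markov of order $m$, which, as they note, differs from $m$-dependence. A forgery with $b<\infty$ is never a sliding-window function of i.i.d. variables (Holroyd et al., 2017), so moving-average examples cannot reveal Theorem 4.6. Theorem 4.7(a) uses independence under $H_1$. If the topics have disjoint supports, the labels are observed, and Theorem 4.8 applies whatever the dependence within segments.

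## 6 Case Study

Take $\ell=2$, so that no sentence may form a segment by itself. Range $2$ would require splitting $1-z+pz^4$ into two real quadratics that each have a positive root. All four roots would then be real, but this quartic has at most two real roots.

At range $3$, the construction in Appendix A.3 takes $p=4^4/5^5$ and gives
$$1-z+pz^5\approx(1-0.6847z+0.1718z^2-0.2113z^3)(1-0.3153z-0.3877z^2).$$
The two topics alternate, with independent segment lengths whose distributions begin as follows.

| Length | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Topic 0 | 0 | 0.276 | 0.189 | 0.082 | 0.082 |
| Topic 1 | 0.297 | 0.094 | 0.145 | 0.082 | 0.082 |

Segments contain $6.1$ sentences on average. Yet if any three consecutive sentences are deleted, the text before them is exactly independent of the text after them.

## 7 Conclusion

Frequent topic changes can be distinguished from $m$-dependence precisely when the shortest segment exceeds about $m/2$, with the exact cutoff depending on $m$ modulo 4. Below that length, a document with perfectly clear boundaries can be stationary. The exact value of $m_\star(\ell,b)$ for finite $b$, and the order left open after Theorem 4.8, remain to be found.

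## Impact Statement

This work is theoretical and uses no data. It may help practitioners avoid treating a clean segmentation as proof that a source has changed.

## A Proofs

### A.1 Auxiliary Results

We use Pringsheim's theorem in the following form. If $R$ is a nonconstant polynomial with $R(0)\ne0$ and $1/R\succeq0$, then the radius of convergence of $1/R$ is a positive zero of $R$.

Suppose $0<\lambda<1$ and $p=\lambda^{n-1}(1-\lambda)$. Multiplying out shows that
$$\frac{Q(z)}{1-\lambda z}=1-(1-\lambda)\sum_{j=1}^{n-1}\lambda^{j-1}z^j,\qquad\text{hence}\qquad\frac{1-\lambda z}{Q(z)}\succeq0. \tag{1}$$

For a stationary label process, let $\eta(Z)$ be the probability of a boundary at $0$ together with another in $\{1,\dots,\ell-1\}$. Then $Z$ is almost surely $(\ell,\infty)$-segmented if and only if $\eta(Z)=0$.

**Lemma A.1** (repeated boundary). Let $Z$ be stationary and $m\le2\ell-3$. If $(Z_0,Z_1)$ is independent of $(Z_{m+2},Z_{m+3})$, then
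$$\eta(Z)\ge\frac{\rho(Z)^2}{q^4(m+2)}.$$

*Proof.* Some pair $i\ne j$ has $\Pr(Z_0=i,Z_1=j)\ge\rho(Z)/q^2$. With probability at least $\rho(Z)^2/q^4$, both $(Z_0,Z_1)$ and $(Z_{m+2},Z_{m+3})$ equal $(i,j)$. Then $Z_1\ne Z_{m+2}$, so a third boundary lies strictly between those at $0$ and $m+2$. As $m+2<2\ell$, some boundary in $\{0,\dots,m+1\}$ is followed by another at distance less than $\ell$. That event has probability at most $(m+2)\eta(Z)$. ∎

### A.2 Proof of Lemma 4.4

**Part (a).** The polynomial $Q$ is positive on $[0,1]$, so each $Q_i$ is too. By Pringsheim's theorem, $1/Q_i$ has radius of convergence greater than one. Hence
$$F_i(z)=\frac{Q_i(1)\,z^{\ell_i}}{Q_i(z)}$$
is the generating function of a distribution on $\{\ell_i,\ell_i+1,\dots\}$ with finite mean. Let $Z$ be the stationary alternating renewal process in which segments of topic $i$ have this length distribution.

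We have $F_0F_1=pz^n/Q$ and $1-F_0F_1=(1-z)/Q$. A full cycle therefore has mean length $1/Q(1)=1/p$, and each of the two types of boundary has rate $p$.

Condition on a boundary at $0$ that opens a segment of topic $i$. The probabilities of a boundary at $h\ge0$, of the same and of the opposite type, have generating functions
$$\frac1{1-F_0F_1}=\frac{Q(z)}{1-z},\qquad \frac{F_i}{1-F_0F_1}=\frac{Q_i(1)\,z^{\ell_i}Q_{1-i}(z)}{1-z}.$$
Both numerators have degree $n$ and equal $p$ at $z=1$. So both probabilities equal $p$ for every $h\ge n$.

Let $E$ be the event that boundaries of prescribed types occur at finitely many prescribed times $\le-1$. Let $E'$ be such an event for times $\ge n-1$. The last time in $E$ and the first time in $E'$ are at least $n$ apart. The process regenerates at both, so
$$\Pr(E\cap E')=\Pr(E)\cdot p\cdot\frac{\Pr(E')}{p}=\Pr(E)\Pr(E').$$
Together with the empty event, each family is a $\pi$-system. Boundaries occur almost surely on both half-lines, so up to null sets these systems generate $\sigma(Z_t:t\le0)$ and $\sigma(Z_t:t\ge n-1)$. Thus $Z$ is $(n-2)$-dependent.

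**Part (b).** Let $n=2\ell$. Let $U_t$ and $D_t$ be the indicators of $(Z_t,Z_{t+1})=(0,1)$ and $(Z_t,Z_{t+1})=(1,0)$. We call these up and down boundaries. By stationarity, $\mathbb EU_t=\mathbb ED_t=p$. For a word $X^1\cdots X^r$ in the letters $U,D$, define the formal power series
$$[X^1\cdots X^r]=\frac1p\sum_{0=t_1<\dots<t_r}\mathbb E\bigl[X^1_{t_1}\cdots X^r_{t_r}\bigr]z^{t_r}.$$
In particular $[U]=[D]=1$. Put $G=pz^n/(1-z)$, so that $1+G=Q/(1-z)$.

*Step 1: splitting at a repeated letter.* Two boundaries of the same type at times $t<t'$ enclose at least two segments, so $t'-t\ge n$. When $t'-t\ge n$, the variables $(Z_s)_{s\le t+1}$ and $(Z_s)_{s\ge t'}$ are independent. Summing over $t'-t$ gives
$$[\cdots XX\cdots]=[\cdots X]\;G\;[X\cdots],\qquad X\in\{U,D\}. \tag{2}$$

*Step 2: counting interlaced boundaries.* Suppose $U_0=U_h=1$, with $j$ up boundaries strictly between $0$ and $h$. Then exactly $j+1$ down boundaries lie between $0$ and $h$. The identity $\binom{j+1}2=\binom j2+j$ gives
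$$[UDDU]=[UUUU]+[UUU].$$
Write $A=[UD]$ and $B=[DU]$. By (2), this reads $AGB=G^3+G^2$. Hence
$$AB=G(1+G)=\frac{pz^nQ(z)}{(1-z)^2}. \tag{3}$$

*Step 3: degrees.* The coefficient of $z^h$ in $A$ or $B$ is $0$ for $h<\ell$, by spacing. It is $p$ for $h\ge n$, by independence. Therefore
$$A=\frac{z^\ell\tilde A}{1-z},\qquad B=\frac{z^\ell\tilde B}{1-z}$$
for real polynomials $\tilde A,\tilde B$ of degree at most $\ell$ with nonnegative constant terms. By (3), $\tilde A\tilde B=pQ$. So both degrees equal $\ell$, and both constant terms are positive.

*Step 4: positivity.* Let
$$F(z)=\frac1p\sum_{h\ge1}\Pr(Z_0=0,\ Z_1=\dots=Z_h=1,\ Z_{h+1}=0)\,z^h\succeq0.$$
On the event $U_0D_h=1$, let $s$ be the last up boundary before $h$. Either $s=0$ or $s\ge n$. In the second case, $(Z_s,\dots,Z_{h+1})$ is independent of $U_0$. Summing over $s$ gives $A=F+GF$. Hence
$$F=\frac{A}{1+G}=\frac{z^\ell\tilde A}{Q}=\frac{pz^\ell}{\tilde B},$$
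so $1/\tilde B\succeq0$. Exchanging the topics gives $1/\tilde A\succeq0$. Take $Q_0=\tilde A/\tilde A(0)$ and $Q_1=\tilde B/\tilde B(0)$. ∎

### A.3 Proof of Theorem 4.5

**Step 1: lower bounds.** Lemma A.1 gives $m_\star\ge2\ell-2$. Suppose $Z$ is a forgery of range $2\ell-2$. Choose $i$ with $\Pr(Z_0=i\ne Z_1)>0$. The process $\mathbf 1\{Z_t=i\}$ has positive boundary rate, and its boundaries are among those of $Z$. It is therefore a binary forgery of the same range.

Lemma 4.4(b) now gives a positive factorization $1-z+pz^{2\ell}=Q_0Q_1$ of type $(\ell,\ell)$. The left side is positive for $z\le0$. By Descartes' rule of signs, it has at most two positive zeros, counted with multiplicity. By Pringsheim's theorem, each $Q_i$ has at least one. So each $Q_i$ has exactly one real zero, counted with multiplicity, and its degree $\ell$ is odd.

**Step 2: range $2\ell-1$ for every $\ell$.** Put
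$$n=2\ell+1,\qquad \lambda=\frac{2\ell}{2\ell+1},\qquad p=\lambda^{2\ell}(1-\lambda).$$
Let $N$ be negative binomial with $\mathbb Eu^N=\sqrt{(1-\lambda)/(1-\lambda u)}$. It takes every nonnegative integer value, and $\mathbb EN=\lambda/(2(1-\lambda))=\ell$.

Consider the mean-zero random walk with steps distributed as $N-\ell$, and put $g(u)=\mathbb Eu^{N-\ell}$. Let $-J$ be the first negative value of the walk, and $J'$ its first nonnegative value at a positive time. Both exist almost surely. The support of $J$ is exactly $\{1,\dots,\ell\}$. The Wiener–Hopf identity (Feller, 1971, Section XVIII.3) states that
$$1-g(u)=(1-\mathbb Eu^{-J})(1-\mathbb Eu^{J'})\qquad(|u|=1).$$
After multiplication by $u^\ell$, both sides are analytic in the open unit disc and continuous on its closure. So the identity holds for $0<|u|\le1$.

Define $Q_1(z)=1-\mathbb E(\lambda z)^J$, a polynomial of degree $\ell$ with $1/Q_1\succeq0$. Substituting $u=1/(\lambda z)$ gives $g(u)^2=pz^n/(z-1)$. Hence, for $|z|>1/\lambda$,
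$$\frac{Q(z)}{1-z}=1-g(u)^2=Q_1(z)\,(1-\mathbb Eu^{J'})\,(1+g(u)).$$
The last two factors are analytic in this region. So every zero of $Q_1$ there is a zero of $Q$ of at least the same multiplicity.

Since $\Pr(J=1)>0$, the only zero of $Q_1$ in $|z|\le1/\lambda$ is $1/\lambda$. It is simple, and it is a zero of $Q$ by (1). Thus $Q_0=Q/Q_1$ is a polynomial of degree $\ell+1$. By (1),
$$\frac1{Q_0}=\frac{Q_1}{1-\lambda z}\cdot\frac{1-\lambda z}{Q}=\Bigl(\sum_{j\ge0}\Pr(J>j)(\lambda z)^j\Bigr)\frac{1-\lambda z}{Q}\succeq0 .$$
Lemma 4.4(a) gives a forgery of range $n-2=2\ell-1$. Its mean segment length is
$$\frac1{2p}=\Bigl(\ell+\frac12\Bigr)\Bigl(1+\frac1{2\ell}\Bigr)^{2\ell}<e\Bigl(\ell+\frac12\Bigr).$$

**Step 3: range $2\ell-2$ for odd $\ell$.** Put $n=2\ell$ and $p=\varepsilon^{n-1}$. Then $Q(z)=\prod_\lambda(1-\lambda z)$, where $\lambda$ runs over the $n$ roots of $\lambda^{n-1}(1-\lambda)=\varepsilon^{n-1}$.

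As $\varepsilon\downarrow0$, one root $\lambda_*\in(0,1)$ tends to $1$. The substitution $\lambda=\varepsilon v$ gives $v^{n-1}(1-\varepsilon v)=1$. By the implicit function theorem, the other roots are
$$\varepsilon\bigl(e^{2\pi ij/(2\ell-1)}+o(1)\bigr),\qquad|j|\le\ell-1.$$
None of these roots of unity is purely imaginary. Since $\ell$ is odd, those with negative real part are the ones with $(\ell+1)/2\le|j|\le\ell-1$. There are $\ell-1$ of them. For small $\varepsilon$, the polynomial
$$R(z)=\prod_{\operatorname{Re}\lambda<0}(1-\lambda z)$$
therefore has degree $\ell-1$. Grouping conjugate roots shows that $R$ is real and $R\succeq0$.

Set $Q_0=(1-\lambda_*z)R$ and $Q_1=Q/Q_0$, both of degree $\ell$. By (1),
$$\frac1{Q_1}=R\cdot\frac{1-\lambda_*z}{Q}\succeq0.$$
Write $1/R=\sum_jr_jz^j$, with $r_0=1$. The coefficient of $z^h$ in $1/Q_0$ is $\lambda_*^h\sum_{j\le h}r_j\lambda_*^{-j}$. For small $\varepsilon$, every $\lambda$ appearing in $R$ has $|\lambda|\le2\varepsilon$, and so
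$$\sum_{j\ge1}|r_j|\lambda_*^{-j}\le(1-2\varepsilon/\lambda_*)^{-(\ell-1)}-1<1 .$$
Hence $1/Q_0\succeq0$, and Lemma 4.4(a) gives a forgery of range $2\ell-2$. ∎

### A.4 Proof of Theorem 4.6

We use Theorem 1 of Holroyd and Liggett (2016): there is a stationary 1-dependent process $(C_i)_{i\in\mathbb Z}$ with values in $\{1,2,3,4\}$ such that $C_i\ne C_{i+1}$ almost surely. Filling the gaps of a random net follows Holroyd et al. (2017). To keep the range linear in the spacing, we build the net by repeated doubling, as is done for ruling sets in parallel computing (Cole and Vishkin, 1986).

**Lemma A.2** (nets of linear range). For every $r\in\{1,2,4,\dots\}$ there is a stationary $18r$-dependent subset of $\mathbb Z$ with all gaps in $[r,2r)$.

*Proof.* For $r=1$ take $\mathbb Z$. Given such a set for $r$, list it as $\dots<x_0\le0<x_1<\cdots$ and give $x_i$ the color $C_i$, using an independent copy of $C$. The colored set is stationary because $C$ is.

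It is also $18r$-dependent. Indeed, $[1,18r]$ always contains a point. So, given the set, the color sequences on the two sides of this interval are independent. Read outward, their laws do not depend on the set.

Keep the points whose color exceeds the colors of both neighbors. Between consecutive kept points, the colors fall at most three times and then rise at most three times. Their indices thus differ by between $2$ and $6$, and their distance lies in $[2r,12r)$.

For a site $t$, let $x$ be the last kept point with $x\le t$. Put $t$ in the new set if $2r$ divides $t-x$ and $(t,t+2r)$ contains no kept point. The new set is stationary, with gaps in $[2r,4r)$. Membership of $t$ depends only on the colored set in $(t-14r,t+4r)$. The range is therefore at most $18r+18r=18(2r)$. ∎

**Upper bound.** Let $g_0=2\ell\lceil\ell/(b-\ell)\rceil<2\ell b/(b-\ell)$, and let $r$ be the power of two in $[g_0,2g_0)$. For an integer $g\ge g_0$, put $j=\lfloor g/(2\ell)\rfloor$. Then $j(b-\ell)\ge\ell$, so
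$$2j\ell\le g<2j\ell+2\ell\le2jb.$$
Thus $g$ is a sum of $2j$ integers in $[\ell,b]$. Fix one such decomposition for each $g$.

Take the net of Lemma A.2. For consecutive points $x<x'$, cut $(x,x']$ according to the decomposition of $x'-x$, and label the pieces $0,1,\dots,0,1$. The result is stationary and $(\ell,b)$-segmented. The label at $t$ depends only on the net in $(t-2r,t+2r)$. So the range is at most $22r<88\ell b/(b-\ell)$.

**Lower bound.** Lemma A.1 gives $m+2\ge2\ell$. For each $h\ge m+2$, boundaries occur at both $0$ and $h$ with probability $\rho(Z)^2>0$. Every such $h$ is therefore a sum of integers in $[\ell,b]$.

Let $j=\lceil(\ell-1)/(b-\ell)\rceil$. Then $(j-1)b<j\ell-1<j\ell$, so $j\ell-1$ is not such a sum. Hence $m+2\ge j\ell$. The first inequality of the theorem follows from
$$\frac{\ell b}{b-\ell}\le2\ell+\frac{\ell(\ell-1)}{b-\ell}.\qquad∎$$

### A.5 Proof of Theorem 4.7

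**Part (a).** Let $\Gamma_T^0$ be $\Gamma_T$ with each of its three averages replaced by its expectation. Under either hypothesis, the averaged vectors have norm at most one. Two terms of an average are independent when their indices differ by more than $2W+2m$. Each average therefore has mean squared deviation $O(1/T)$. By the triangle and Chebyshev inequalities, uniformly over both hypotheses,
$$\Pr\bigl(|\Gamma_T-\Gamma_T^0|>T^{-1/4}\bigr)=O(T^{-1/2}).$$
Under $H_0$ we have $\Gamma_T^0=0$. It remains to bound $\Gamma^0_T$ away from zero under $H_1$.

Let $e_0,\dots,e_{q-1}$ be the standard basis of $\mathbb R^q$, and define a linear map $\Psi$ by $\Psi e_i=\mathbb E_{P_i}\psi(Y)$. By Assumption 4.2, its least singular value $s$ is positive. Let $\gamma_W(w)$ be the tensor inside the norm defining $\Gamma_T$, with $\psi(Y_t)$ replaced by $e_{w_t}$. Independence gives
$$\Gamma_T^0=\|\Psi^{\otimes2W}\gamma_W(w)\|\ge s^{2W}\|\gamma_W(w)\|.$$
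So it suffices to find $W$ with
$$\liminf_{T\to\infty}\ \inf_{w\in\mathcal S_T(\rho T)}\|\gamma_W(w)\|>0. \tag{4}$$

Suppose (4) fails for some $W$. Take strings of growing length along which $\gamma_W\to0$, and pass to a subsequence along which the frequency of every finite word converges. The limits define a stationary law $\nu_W$. It is almost surely $(\ell,b)$-segmented, since that constraint is given by forbidden words. Its boundary rate is at least $\rho$. Under $\nu_W$, two windows of length at most $W$ with $m$ sites between them are independent.

For $m\le2\ell-3$ and $W=2$, this contradicts Lemma A.1. In general, if (4) failed for every $W$, a weak limit point of the laws $\nu_W$ would be a forgery of range $m$. This contradicts $m<m_\star(\ell,b)$.

**Part (b).** Let $Z$ be a forgery of range $m$, and let $\rho<\rho(Z)$. The document it generates satisfies $H_0$. By the law of large numbers, $(Z_1,\dots,Z_T)\in\mathcal S_T(\rho T)$ with probability $1-o(1)$. Conditionally on any such string, the document satisfies $H_1$. For this document and any test,
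$$\Pr(\text{accept }H_0)\le\sup_{H_1}\Pr(\text{accept }H_0)+o(1).$$
So the risk is at least $1-o(1)$. The explicit range of $\rho$ comes from Theorem 4.5. ∎

### A.6 Proof of Theorem 4.8

Let $Z$ be stationary and $m$-dependent, and write $\rho_Z=\rho(Z)$ and $\eta=\eta(Z)$. The event defining $\eta$ involves $\ell+1$ consecutive labels. At least $\lfloor T/(\ell+m+1)\rfloor$ independent translates of it fit in $[1,T]$. Together with Markov's inequality for the number of boundaries, this gives
$$\Pr\bigl((Z_1,\dots,Z_T)\in\mathcal S_T(K)\bigr)\le\min\Bigl\{\frac{\rho_ZT}{K},\ e^{-\eta\lfloor T/(\ell+m+1)\rfloor}\Bigr\}. \tag{5}$$

**Part (a).** Call a boundary *isolated* if no other lies within distance $\ell-1$. By stationarity, isolated boundaries have rate at least $\rho_Z-2\eta$. Since $m+1\le\ell-1$, an isolated boundary in $\{0,\dots,m+1\}$ is the only boundary there. Hence
$$(m+2)(\rho_Z-2\eta)\le\Pr(Z_0\ne Z_{m+2})=\Pr(Z_0\ne Z_{m+1})\le(m+1)\rho_Z .$$
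So $\eta\ge\rho_Z/(2m+4)$, and (5) tends to zero uniformly over $\rho_Z\ge T^{-2/3}$.

Now let $\rho_Z<T^{-2/3}$, and let $i$ be the most likely label. Then
$$\Pr(Z_0\ne i)\le1-\sum_j\Pr(Z_0=j)^2=\Pr(Z_0\ne Z_{m+1})\le(m+1)\rho_Z.$$
A string in $\mathcal S_T(1)$ has either a boundary within $\ell$ of an end, or $\ell$ consecutive labels different from $i$. In the second case, two labels at distance $m+1$ both differ from $i$. The total probability is at most
$$2\ell\rho_Z+T(m+1)^2\rho_Z^2=O(T^{-1/3}).$$

**Part (b).** Suppose $a_T=K_T/\sqrt T\to\infty$. If $\rho_Z\le\sqrt{a_T/T}$, the first term in (5) is at most $a_T^{-1/2}$. Otherwise Lemma A.1 bounds the second term by $e^{-ca_T}$ for large $T$, where $c=c(m,\ell,q)>0$.

Suppose instead that $1\le K_T=o(\sqrt T)$. Choose $s_T$ with $s_TT/K_T\to\infty$ and $s_T^2T\to0$. Mark sites independently with probability $s_T$. Let $Z_t=1$ if $[t-\ell+1,t]$ contains a mark, and $Z_t=0$ otherwise. This process is stationary and $(\ell-1)$-dependent.

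The probability that two marks in $[2-\ell,T]$ are less than $2\ell$ apart is at most $2\ell(T+\ell)s_T^2\to0$. With probability tending to one, $[2,T]$ contains at least $K_T$ marks. When the marks are this numerous and this well separated, $(Z_1,\dots,Z_T)\in\mathcal S_T(K_T)$.

**Part (c).** Let $m<m_\star(\ell,\infty)$ and $\varepsilon>0$. The stationary $m$-dependent laws with $\rho_Z\ge\varepsilon$ form a weakly compact set. On this set $\eta$ is continuous and positive, hence bounded away from zero. By (5), $\limsup_T\pi_T(\rho T)\le\varepsilon/\rho$, and $\varepsilon$ is arbitrary. For $m\ge m_\star(\ell,\infty)$, apply the law of large numbers to a forgery. ∎

### A.7 Proof of Proposition 5.1

Let $\boldsymbol\tau$ be the segmentation of $w$, with $K$ boundaries. Let $\boldsymbol\tau'\ne\boldsymbol\tau$ have $K'$ boundaries. Give each segment of $\boldsymbol\tau'$ its majority label, and let $h$ be the number of sites where the result differs from $w$. We need two counts.

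First, at most $h/\ell$ segments of $w$ are entirely mislabeled. Deleting one term from a sequence of labels removes at most two changes. Therefore
$$h\ge\ell(K-K')/2. \tag{6}$$

Second, let $v$ be the number of boundaries of $\boldsymbol\tau$ missing from $\boldsymbol\tau'$. Each is adjacent to a mislabeled site, so $v\le2h$. There are $v+K'-K$ boundaries of $\boldsymbol\tau'$ outside $\boldsymbol\tau$. Let $\mathcal B$ be the set of segments of $\boldsymbol\tau$ that are not segments of $\boldsymbol\tau'$. Each of them has a missing endpoint or contains an extra boundary, so
$$|\mathcal B|\le2v+(v+K'-K)\le6h+K'-K. \tag{7}$$

Let $C^0(I)$ be the cost of $I$ when $\phi(Y_t)$ is replaced by $\mu_{w_t}$. If $I$ contains $n_i$ sites of topic $i$, then
$$C^0(I)=\Delta^2\frac{n_0n_1}{n_0+n_1}\ge\frac{\Delta^2}{2}\min(n_0,n_1).$$
The square root of the cost is a seminorm of the feature sequence. Hence $\widehat C(I)\ge\frac12C^0(I)-|I|\sigma^2$ for every $I$, and $\widehat C(I)\le|I|\sigma^2$ for every segment of $\boldsymbol\tau$.

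Segments common to $\boldsymbol\tau$ and $\boldsymbol\tau'$ cancel. The remaining segments of either one cover at most $b|\mathcal B|$ sites. Put $\delta=2b\sigma^2\le\Delta^2/48$. By (7),
$$L(\boldsymbol\tau')-L(\boldsymbol\tau)\ \ge\ \frac{\Delta^2h}{4}-\delta|\mathcal B|+\beta(K'-K)\ \ge\ \frac{\Delta^2h}{8}+(\beta-\delta)(K'-K).$$

If $K'>K$, the right side is positive. If $K'=K$, then $v\ge1$, so $h\ge1$ and it is again positive. If $K'<K$, then by (6) it is at least $(\ell\Delta^2/16-\beta+\delta)(K-K')>0$. ∎
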